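# Ordered Statistics Decoding Without a Genie: High-SNR Limits of Symmetric Stopping Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yue, She, Vucetic and Li measure the complexity of ordered statistics decoding (OSD) by the number of test error patterns (TEPs) processed until a genie recognizes the transmitted codeword. This paper asks how closely a real stopping rule can approach that number on the binary-input AWGN channel with noise variance $\sigma^2$. We study *symmetric* decoders. They process TEPs in a monotone order, such as by Hamming weight or likelihood, and judge a candidate by the sorted reliabilities and its disagreements with the hard decisions.

For constant-rate Reed–Muller and extended BCH codes of length $n\to\infty$ and minimum distance $d$, we prove a sharp threshold in $u=\lim\sigma\sqrt{2\ln(n/d)}$. If $u<1$, a near-maximum-likelihood decoder can stop together with the genie, with high probability. If $1<u<\sqrt2$, the genie needs $e^{o(d)}$ TEPs on average, but every symmetric decoder with the maximum-likelihood error exponent needs $(n/d)^{\Omega(d)}$. For Reed–Muller codes of rate at least $1/4$, a new stopping rule shows that the optimum is $(n/d)^{(\mu+o(1))d}$ with $\mu=\frac{(u-1)(3-u)}{u(4-u)}$. At fixed rate and large fixed SNR, the complexity exponent of such decoders on the worst linear codes is $p_e^{1/4+o(1)}$, where $p_e$ is the error rate of the most reliable bits. The genie-aided estimate is $p_e^{1/2+o(1)}$.

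## I. Introduction

Reliable communication at low latency calls for decoders that perform close to maximum likelihood (ML) and usually finish early. Ordered statistics decoding [2] offers this for any binary linear code $\mathcal C(n,k)$. It selects a most reliable basis (MRB), flips the hard decisions on it according to a list of TEPs, and re-encodes each result.

Yue, She, Vucetic and Li [1] study the index $G$ of the correct TEP, which they call the achievable guesswork complexity. They estimate its mean by $e^{-kp_e}I_0(2k\sqrt{p_e})$ and find that it saturates at decoding order $m_s=\lceil k\sqrt{p_e}\rceil$. They conclude that, when $m_s$ is below the order required for ML performance, the remaining orders add almost nothing to the average cost.

To stop at time $G$, the decoder must recognize the correct codeword. The analysis in [1] assigns this task to a genie, and argues from simulation that a stopping test and a short cyclic redundancy check (CRC) can replace it. The replacement, however, may accept a wrong codeword only about as rarely as ML decoding fails. We therefore ask: *how many TEPs must OSD process before it can safely stop?*

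### Main Contributions

All results concern the symmetric decoders of Definition 1. The first three are asymptotic, with $d=o(n)$ and $\sigma\sqrt{2\ln(n/d)}\to u$. The range $u<\sqrt2$ is the one most favorable to the conclusion of [1], since there $m_s=o(d)$.

*1) A lower bound.* Let the target error probability be $\epsilon_{\rm ML}^{\alpha}$ with $0<\alpha\le1$, and allow an ideal CRC of $\beta\log_2(1/\epsilon_{\rm ML})$ bits. Put

$$\mu=\left(\frac{\alpha-\beta-(2-u)^2}{4-(2-u)^2}\right)_+ .\tag{1}$$

For $u<2$, Reed–Muller (RM) and extended BCH codes of constant rate at least $1/4$ require $(n/d)^{(\mu-o(1))d}$ TEPs on almost every received word. This follows from Theorem 4, which uses only a bound on the weight spectrum and one property of a minimum-weight codeword.

*2) A matching stopping rule.* For $u<\sqrt2$, and under a further condition that RM codes satisfy, an explicit rule attains the exponent (1) on average (Theorem 6). For RM codes of rate at least $1/4$, this determines the trade-off among error exponent, CRC length and complexity in that range.

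*3) A threshold for the genie.* Without a CRC, near-ML decoding of constant-rate RM and extended BCH codes can match the genie when $u<1$ and cannot when $1<u<\sqrt2$ (Corollary 1). The transition occurs where $kp_e^{1/4}$ crosses $d$. This is 3 dB above the point where $m_s$ does.

*4) Fixed SNR.* At every sufficiently high fixed SNR there are asymptotically good codes on which the ML error exponent costs $\exp(np_e^{1/4+o(1)})$ TEPs, and no linear code costs more (Theorem 7).

Section II reviews earlier work and Section III sets up the model. Sections IV and V prove the lower and upper bounds. Section VI derives their consequences, Section VII discusses decoder design, and Section VIII concludes.

*Notation:* We write $t_+=\max\{t,0\}$, $\gamma=1/(2\sigma^2)$ and $L=\ln(n/d)$. The number of codewords of weight $w$ is $A_w$, and a binary word is identified with its support. Ties of probability zero are ignored. We often use the fact that a sum of $j$ independent $\mathcal N(0,\sigma^2)$ variables exceeds $tj\ge0$ with probability at most $e^{-\gamma t^2j}$.

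## II. Previous Works

*1) Guesswork.* The bounds of [1] concern $G$, and our results do not contradict them. To bound $G$ we use the following inequality.

**Theorem 1 (Arikan [3]).** *If a vector of independent Bernoulli$(p_i)$ bits is guessed in order of decreasing probability, the mean number of guesses is at most $\prod_i\big(1+2\sqrt{p_i(1-p_i)}\big)$.*

*2) Stopping rules.* Exact tests certify that a candidate is the ML codeword [2], [4], [8]. Statistical tests stop sooner and occasionally err [5]–[8], and the test can also be learned [10]. These works design or analyze particular rules. The closest negative result we know is by Luo [11], who shows that exact tests based on sums of log-likelihoods are inefficient for long convolutional codes. We know of no earlier lower bound for a general class of statistical stopping rules in OSD.

*3) Sparse detection.* A few shifted Gaussian coordinates can hide among the extreme values of the noise. This idea, from Ingster [12] and Donoho and Jin [13], underlies our lower bound. Our stopping statistic is a thresholded sum of squares, a device also taken from sparse detection [14].

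*4) Weight spectra.* Two results let us apply the bounds to algebraic codes.

**Theorem 2 (Samorodnitsky and Sberlo [15, Prop. 1.3]).** *For doubly transitive binary linear codes of constant rate in $(0,1)$ and minimum distance $n^{\Omega(1)}$, there is a constant $K$ such that $A_w\le K^w$ for all $w$.*

**Theorem 3 (consequence of Wei's weight hierarchy [16]).** *In an RM code of length $n$, minimum distance $d$ and order at least $j$, a subcode supported on at most $2^jd$ positions has dimension at most $(1+\log_2n)^j$.*

At constant rate, RM codes have $d=n^{1/2+o(1)}$, and extended primitive narrow-sense BCH codes have $d=\Theta(n/\ln n)$ [17]. Both families are doubly transitive.

## III. Ordered Statistics Decoding with a Stopping Rule

### A. The OSD Algorithm

A codeword $x$ is sent, and $y_i$ equals $(-1)^{x_i}$ plus $\mathcal N(0,\sigma^2)$ noise. For a codeword $v$, set $z^v_i=(-1)^{v_i}y_i$. The entries of $z^x$ are i.i.d. $\mathcal N(1,\sigma^2)$, and the ML codeword maximizes $\sum_iz_i^v$.

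The *profile* of $v$ is the multiset of entries of $z^v$. It records the sorted reliabilities $|y_i|$ and the places in that order where $v$ disagrees with the hard decisions.

The MRB $B$ is found by scanning the positions in order of decreasing reliability. A position is kept if its generator column is independent of the earlier ones. We analyze this actual basis, which need not consist of the first $k$ positions.

The TEP of $v$ is $\{i\in B:z^v_i<0\}$, and its *soft weight* is the sum of the reliabilities on it. An order of the TEPs is *monotone* if one TEP precedes another whenever both its Hamming weight and its soft weight are smaller. The two orders of [1] are monotone: *Hamming processing* sorts by Hamming weight and *optimal processing* by soft weight.

Let $G(v)$ be the time at which $v$ is generated. We write $G=G(x)$, and $G^*$ for $G$ under optimal processing. The *incumbent* at time $j$ is the most likely of the first $j$ candidates.

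We model a CRC as an ideal $b$-bit check. The word $x$ passes it, and every other codeword passes with probability $2^{-b}$, independently of the noise. The case $b=0$ means no check. As in [1], $\epsilon_{\rm ML}$ is the ML error probability of $\mathcal C$ without the check. The decoder's error probability is $\epsilon$, and $T$ is the number of TEPs it processes.

### B. Symmetric Decoders

**Definition 1.** A decoder is *symmetric* if it uses a monotone order and there is a function $\tau$ from profiles to $\{1,\dots,2^k\}$, the *waiting time*, with these properties:

- **(S1)** If the incumbent at time $j$ passes the check and has waiting time at most $j$, then $T\le j$.
- **(S2)** The output is one of the first $T$ candidates. If it passes the check, its waiting time is at most $T$.

The function $\tau$ may be tailored to the code and the SNR, and may be arbitrarily expensive to compute. A test applied on arrival, with a budget $\xi_{\max}$, corresponds to $\tau\in\{1,\xi_{\max}\}$. The definition thus covers the test of [4]. It also covers the rules of [5], [6] and Algorithms 2 and 3 of [1], when their formulas are evaluated with the first $k$ sorted positions standing for the MRB, as in the analysis of [1].

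Some restriction is unavoidable. A rule with free use of the generator matrix could compute the ML codeword by itself and then act as the genie.

### C. Codes and SNR Regime

Unless stated otherwise, we consider sequences with

$$k/n\to r\in(0,1),\qquad d,L\to\infty,\qquad L/\gamma\to u^2,\qquad \frac{b\ln2}{\gamma d}\to\beta,\tag{2}$$

where $u>0$ and $\beta\ge0$. In particular, $\gamma\to\infty$. We use three conditions on the codes.

- **(A1)** $A_w\le K^w$ for all $w$, with $K$ constant.
- **(A2)** Some codeword of weight $d$ has a support $D$ with $\mathbb E|D\cap B|\ge(\rho-o(1))d$, for a constant $\rho>0$.
- **(A3)** For every fixed $M$, all subcodes supported on at most $Md$ positions have dimension $o(d)$.

The reliability ranking is a uniform permutation, so (A2) does not depend on the SNR, and transitive codes satisfy it with $\rho=r$. By Section II, RM codes satisfy all three conditions, and extended BCH codes satisfy (A1) and (A2).

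Under (A1), a single pairwise error and the union bound give

$$\epsilon_{\rm ML}=e^{-(1+o(1))\gamma d}.\tag{3}$$

The parameter of [1] is $p_e=r^{-1}\mathbb P(z_i^x<-t_r)$, where $\mathbb P(|y_i|>t_r)=r$. Since $t_r\to1$,

$$p_e=e^{-(4+o(1))\gamma}.\tag{4}$$

### D. The Cost with a Genie

For a constant $\delta\in(0,1)$, let $\Lambda=\{i:|y_i|<1-\delta\}$. Positions belong to $\Lambda$ independently, each with probability at most $e^{-\gamma\delta^2}$. Let $\mathcal C_\Lambda$ be the subcode supported in $\Lambda$. The positions outside $\Lambda$ are scanned first and have rank $k-\dim\mathcal C_\Lambda$. Hence

$$|B\cap\Lambda|=\dim\mathcal C_\Lambda.\tag{5}$$

**Lemma 1.** *Any code with $A_w\le K^w$ for all $w$ and $Ke^{-\gamma\delta^2}\le1/2$ satisfies*

$$\mathbb E[G^*]\le2\exp\big(2ke^{-2\gamma(1-\delta)}\big).$$

*Under any monotone order, it also satisfies $\mathbb P(G>1)\le2^{1-d}+ne^{-\gamma(2-\delta)^2}$.*

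*Proof.* Given the reliabilities, the hard-decision errors are independent with $p_i=1/(1+e^{4\gamma|y_i|})$. Apply Theorem 1 on $B$. Each factor is at most $2$ inside $\Lambda$ and at most $1+2e^{-2\gamma(1-\delta)}$ outside it. By (5),

$$\mathbb E\,2^{|B\cap\Lambda|}=\mathbb E|\mathcal C_\Lambda|\le\sum_wA_we^{-\gamma\delta^2w}\le2,$$

which gives the first bound. If $G>1$, then either $\mathcal C_\Lambda\ne\{0\}$ or some $z_i^x\le-1+\delta$. A union bound gives the second. ∎

In the regime (2), Lemma 1 gives $\mathbb E[G^*]=e^{o(d)}$ whenever (A1) holds and $u<\sqrt2$.

## IV. A New Lower Bound on the Stopping Time

### A. The Bound for Symmetric Decoders

When $u>1$, a typical correct codeword has many more than $d$ entries slightly above $1-u$. A wrong codeword at distance $d$ can hide most of its differences among these entries and place the others in the MRB. Its profile is then typical, while the transmitted word lies far down the list. We show that this event is too likely to be ignored.

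**Theorem 4 (Lower bound).** *Assume (2), (A1), (A2), $u<2$ and $0<\alpha\le1$, and suppose that $\mu$ in (1) is positive. If symmetric decoders achieve $\epsilon\le e^{-(\alpha-o(1))\gamma d}$, then for every constant $0<\mu'<\min\{\mu,\rho\}$,*

$$\mathbb P\big(T\le(n/d)^{\mu'd}\big)\to0.$$

*Proof.* Positivity of $\mu$ forces $u>1$. Fix $\mu_1$ with $\mu'<\mu_1<\min\{\mu,\rho\}$. By (1), we can fix $\delta>0$ so small that $2\delta<u-1$, $(1-2\delta)\mu_1>\mu'$, and

$$\beta+(1-\mu_1)(2-u)^2+4\mu_1+8\delta<\alpha.\tag{6}$$

Put $m=\lceil\mu_1d\rceil$ and $N=\lfloor(n/d)^{\mu'd}\rfloor$. Suppose, for a contradiction, that $\mathbb P(T\le N)\ge3\eta>0$ along a subsequence. In Steps 1–3, $z$ has i.i.d. $\mathcal N(1,\sigma^2)$ entries, and $B$ and $\Lambda$ are formed from the values $|z_i|$.

*Step 1: A set of profiles that are accepted early.* Let

$$I=[1-u+\delta,\;1-u+2\delta]\subset(-1+\delta,0),\qquad q=\mathbb P(z_i\in I).$$

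For large $\gamma$ we have $q\ge e^{-\gamma(u-\delta)^2}$, so $nq/d\to\infty$. Let $\mathcal A$ be the set of vectors that have

- waiting time at most $N$,
- at least $nq/2$ entries in $I$, and
- at most $k/2$ entries of modulus greater than $1+\delta$.

This set is invariant under permutations. By (S2) and $\epsilon\to0$, the first property eventually has probability at least $2\eta$. The other two have probability tending to one. Hence $\mathbb P(\mathcal A)\ge\eta$.

*Step 2: Arranging the profile on a codeword.* Let $c$ be the codeword in (A2), with support $D$. Then $\mathbb P(|D\cap B|\ge m)\ge\rho-\mu_1-o(1)$. Since $D$ has $2^d$ subsets, some $D_1\subset D$ of size $m$ satisfies $\mathbb P(D_1\subset B)\ge3^{-d}$. Put $D_0=D\setminus D_1$.

Let $B'$ be the set kept by the scan when the positions of $D_0$ are skipped. Skipping only shrinks the span of the earlier columns, so $B\setminus D_0\subset B'$. Thus $\mathcal R=\{D_1\subset B'\}$ has probability at least $3^{-d}$. This event depends only on the ranking of the positions outside $D_0$.

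Let $\mathcal I=\{z_i\in I\text{ for all }i\in D_0\}$, so that $\mathbb P(\mathcal I)=q^{d-m}$, and write $\bar{\mathbb P}=\mathbb P(\cdot\mid\mathcal I)$. Given its profile, $z$ is arranged uniformly. For a profile in $\mathcal A$, the conditional probability of $\mathcal I$ is therefore at least

$$\left(\frac{nq/2-d}{n}\right)^{d-m}\ge(q/4)^{d-m}.$$

It follows that $\bar{\mathbb P}(\mathcal A)\ge\eta4^{-d}$. Under $\bar{\mathbb P}$, the entries outside $D_0$ are still i.i.d. Their ranking is uniform, and it is independent of their multiset and of the entries on $D_0$. Hence

$$\bar{\mathbb P}(\mathcal A\cap\mathcal R)\ge\eta\,12^{-d}.\tag{7}$$

*Step 3: Excluding the other codewords.* Consider three events:

- $\mathcal F_1$: $\sum_{i\in D_1}|z_i-1|>\delta m$.
- $\mathcal F_2$: some codeword $v\notin\{0,c\}$ is supported in $\Lambda$.
- $\mathcal F_3$: some codeword $v\notin\{0,c\}$ has $\sum_{i\in v}z_i\le0$.

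A union bound over sign patterns gives $\bar{\mathbb P}(\mathcal F_1)\le2^me^{-\gamma\delta^2m}$.

Let $v\notin\{0,c\}$ have weight $w$. Since $|v+c|\ge d$, at least half of $v$ lies outside $D$, so $j=|v\setminus D_0|\ge w/2$. These $j$ positions all lie in $\Lambda$ with probability at most $e^{-\gamma\delta^2j}$. The entries on $v\cap D_0$ sum to at least $-(1-\delta)j$. So $\sum_{i\in v}z_i\le0$ requires the other $j$ entries to sum to at most $(1-\delta)j$, which also has probability at most $e^{-\gamma\delta^2j}$. By (A1),

$$\bar{\mathbb P}(\mathcal F_2\cup\mathcal F_3)\le2\sum_{w\ge d}K^we^{-\gamma\delta^2w/2}.$$

All three events thus have probability $e^{-\Omega(\gamma d)}$, which is negligible against (7). Therefore

$$\mathcal E=(\mathcal A\cap\mathcal R\cap\mathcal I)\setminus(\mathcal F_1\cup\mathcal F_2\cup\mathcal F_3)$$

satisfies

$$\mathbb P(\mathcal E)\ge13^{-d}q^{d-m}\ge13^{-d}e^{-\gamma u^2(d-m)}.\tag{8}$$

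*Step 4: The decoder errs on $\mathcal E$.* Let $x$ be sent and put $x'=x+c$. Suppose that $z=z^{x'}$ lies in $\mathcal E$ and that $x'$ passes the check.

The word $c$ is not supported in $\Lambda$, since that would imply $\mathcal F_1$. As $\mathcal F_2$ also fails, $\mathcal C_\Lambda=\{0\}$, and (5) gives $B\cap\Lambda=\emptyset$. Since $D_0\subset\Lambda$, we get $B=B'$ and $D\cap B=D_1$.

The TEPs of $x$ and $x'$ therefore agree outside $D_1$. On $D_1$, the TEP of $x$ contains the positions with $z_i>0$, and that of $x'$ contains the others. Because $\mathcal F_1$ fails, at most $\delta m$ of these entries are negative, and $\sum_{D_1}z_i\ge(1-\delta)m$. So the TEP of $x$ exceeds that of $x'$ in both weights, and $G(x')<G(x)$.

Moreover, both weights of the TEP of $x$ are at least $(1-\delta)m$. At least $k/2$ positions of $B$ have reliability at most $1+\delta$. Any $\ell=\lfloor(1-2\delta)m\rfloor$ of them form a TEP whose two weights are less than $(1-\delta)m$. By monotonicity, for large $n$,

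$$G(x)>\binom{\lceil k/2\rceil}{\ell}\ge\Big(\frac{k}{2d}\Big)^{\ell}>N.$$

At time $\max\{N,G(x')\}$, the word $x'$ has been generated and $x$ has not. Since $\mathcal F_3$ fails, $x'$ is the incumbent. Its waiting time is at most $N$, so by (S1) the decoder has stopped. By (S2), its output is wrong.

*Step 5: Change of measure.* When $x$ is sent, the entries of $z^{x'}$ have mean $-1$ on $D$ and $+1$ elsewhere. Their density relative to the i.i.d. law is $\exp(-4\gamma\sum_Dz_i)$. On $\mathcal E$,

$$-\sum_{i\in D}z_i\ge(u-1-2\delta)(d-m)-(1+\delta)m.$$

The check is passed with probability $2^{-b}$. Combining this with (8) gives

$$\epsilon\ge2^{-b}13^{-d}\exp\Big(-\gamma\big[((2-u)^2+8\delta)(d-m)+4(1+\delta)m\big]\Big).$$

By (6), this contradicts $\epsilon\le e^{-(\alpha-o(1))\gamma d}$. ∎

### B. Rules with More Information

A practical rule might also use the history of the incumbents. It might use the *pivot pattern* as well, by which we mean the set of reliability ranks occupied by $B$. We treat the latter on the following ensemble.

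Fix $\delta_0\in(0,1/2)$ whose binary entropy is less than $1-r$. Fix a word $c$ with support $D$ and weight $d\le\delta_0n$. Draw an $(n-k)\times n$ parity-check matrix $H$ uniformly subject to $Hc=0$. Call $H$ *good* if it has full rank and $c$ is the only nonzero codeword of weight at most $\delta_0n$. A *planted code* is drawn in this way, conditioned on $H$ being good. It satisfies (A1) with $K=2^{1/\delta_0}$.

Let $U$ be the $\lceil k/2\rceil$ most reliable positions. Let $Y$ consist of the columns of $H$ outside $U$, in order of reliability.

**Lemma 2.** *Let $k/n\to r$. Before conditioning, $H$ is good with probability $1-e^{-\Omega(n)}$. Given any reliabilities with $U\cap D\ne\emptyset$, the matrix $Y$ is uniform, and so has full row rank with probability $1-e^{-\Omega(n)}$. If $Y$ has full row rank, then $U\subset B$ and $Y$ determines the pivot pattern.*

*Proof.* For $v\notin\{0,c\}$, the syndrome $Hv$ is uniform, so a union bound excludes other light codewords. Any set of columns that omits a position of $D$ is i.i.d. uniform, which gives the statements about rank and about the law of $Y$. By matroid duality, the complement of $B$ is obtained by scanning the columns of $H$ in order of increasing reliability. When $Y$ has full row rank, this scan ends within $Y$. ∎

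**Theorem 5.** *Keep the assumptions of Theorem 4 on the parameters and on $\epsilon$.*

*(a) For planted codes, the conclusion holds for every $0<\mu'<\mu$ even if $\tau$ also depends on the pivot pattern. Here one function $\tau$ serves the whole ensemble, and all probabilities include the choice of code.*

*(b) Suppose that $\limsup(\ln n)/\gamma<4$. Then Theorem 4 and part (a) extend to decoders that use a monotone order, output the incumbent, and stop according to any function of the history of incumbent profiles and check results (together with the pivot pattern, in part (a)).*

*Proof.* (a) Conditioning on a good $H$ changes probabilities under $\mathbb P$ and $\bar{\mathbb P}$ by $e^{-\Omega(n)}$. This is negligible against $e^{-O(d)}$. By Lemma 2, we may regard $\tau$ as a function of the profile and of a full-rank $Y$.

Since $\mathbb P(U\cap D=\emptyset)\to0$, Step 1 yields a set $\mathcal A$ of such pairs $(z,Y)$. It has measure at least $\eta$ when $Y$ is uniform and independent of $z$. For each $Y$, it is invariant under permutations of $z$.

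In Step 2, take any $D_1\subset D$ of size $m$. Let $\mathcal R$ be the event that $D_1$ lies among the $\lceil k/2\rceil$ most reliable positions outside $D_0$. Its probability is at least $(r/3)^m$. On $\mathcal R$, the set $U$ meets $D$, so $Y$ is again uniform given $z$. Averaging the argument for (7) over $Y$ gives the bound $\eta4^{-d}(r/3)^m=e^{-O(d)}$.

Step 3 holds for every good $H$. In Step 4, the relations $U\subset B$ and $B\cap\Lambda=\emptyset$ show that $U$ avoids $D_0$. Hence $D_1\subset U$ and $D\cap B=D_1$. The rest is unchanged, with $e^{-O(d)}$ in place of $13^{-d}$.

(b) Define $\tau$ of a profile as the time at which the rule stops if a passing candidate with that profile is the incumbent from time 1 onward. Take $\delta$ so small that $ne^{-\gamma(2-\delta)^2}\to0$.

By Lemma 1, $G=1$ with probability tending to one. If $G=1$ and the output is correct, the incumbent never changed, so $T=\tau(z^x)$. Step 1 therefore holds, and we may add to $\mathcal A$ the requirement that every entry exceeds $-1+\delta$.

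In Step 4, this requirement and $B\cap\Lambda=\emptyset$ give $G(x')=1$. The word $x'$ then remains the incumbent through time $N$, so the rule stops by then. The other steps are unchanged. ∎

## V. A Matching Stopping Rule

### A. The Rule

Let $u<\sqrt2$. Choose constants $s\in(u,\sqrt2)$ and $0<\delta\le s/2$ with $(2-\delta)^2\ge2s^2$. Define the score

$$S(z)=\sum_{i=1}^ng(z_i),\qquad g(t)=\left(\frac{(1-t)_+^2}{s^2}-1\right)_+ .$$

Our choice of $\delta$ ensures that $g(t)\ge\mathbf 1\{t\le-1+\delta\}$. For real $j\ge0$, the number of TEPs of Hamming weight at most $j$ is

$$W(j)=\sum_{i\le j}\binom ki\le(n/d)^j(1+d/n)^k\le e^d(n/d)^j.\tag{9}$$

**Algorithm 1** (parameter $\nu\ge0$).

1. Generate candidates by Hamming processing.
2. Give an incumbent of score $S$ the waiting time $W(\min\{d/2,\ \nu d+S\})$. If $\nu=0$ and $S\le\delta d$, use waiting time $1$ instead.
3. Output the incumbent as soon as it passes the check and its waiting time has been reached. At time $W(d/2)$, output it in any case.

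This decoder is symmetric, and each score takes $O(n)$ operations.

### B. The Scores of Correct and Wrong Candidates

Put $a=(2-s)^2$, $h=(2-\delta)^2-a$ and $f(t)=\mathbf 1\{t\le-1+\delta\}-g(-t)$. In the rest of this section, $z=z^x$.

**Lemma 3.** *Assume (2) and (A1).*

*(a) For fixed $\kappa\in[1,s^2/u^2)$ and large $n$, $\mathbb E\,(n/d)^{\kappa S(z)}\le e^d$.*

*(b) For fixed real $\omega$, the probability that some nonzero codeword $c$ has $x+c$ passing the check and $\sum_{i\in c}f(z_i)\ge\omega d$ is at most $e^{-(\beta+a+h\omega-o(1))\gamma d}$.*

*Proof.* (a) The quantity $\zeta=1-\kappa L/(\gamma s^2)$ has a positive limit. Integrating over $t=1-z_i$ gives, for large $n$,

$$\mathbb E\,e^{\kappa Lg(z_i)}\le1+e^{-\kappa L}\int_s^\infty\sqrt{\gamma/\pi}\,e^{-\gamma\zeta t^2}\,dt\le1+\frac dn .$$

Multiply over the $n$ positions.

(b) The range $z_i\le-1+\delta$ contributes at most $e^{h\gamma-(2-\delta)^2\gamma}=e^{-a\gamma}$ to $\mathbb E\,e^{h\gamma f(z_i)}$.

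For the remaining range, note that $g(-t)\ge\frac2s(1+t-s)_+$ and $h\ge s(4-s)-4\delta\ge s(2-s)$. Its contribution is therefore at most

$$\mathbb E\exp\big(-2\gamma(2-s)(1+z_i-s)\big)=e^{-a\gamma}.$$

By Markov's inequality and (A1), the probability in question is at most

$$2^{-b}e^{-h\gamma\omega d}\sum_{w\ge d}(2Ke^{-a\gamma})^w,$$

which has the stated form. ∎

### C. Error Probability and Complexity

**Theorem 6 (Upper bound).** *Assume (2), (A1), $u<\sqrt2$ and $0<\alpha\le1$. In each case below, there is a symmetric decoder with Hamming processing that has $\epsilon\le\epsilon_{\rm ML}+o(\epsilon_{\rm ML}^\alpha)$ and the stated complexity.*

*(a) If (A3) holds and $\nu>\mu$ is fixed, then $\mathbb E[T]\le(n/d)^{(\nu+o(1))d}$.*

*(b) If (A3) holds and $\alpha-\beta<(2-u)^2$, then $\mathbb E[T]\le\mathbb E[G]+o(1)$.*

*(c) If $\alpha-\beta<(2-u)^2$, then $\mathbb P(T=G)\to1$, whether or not (A3) holds.*

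*Proof.* Put $\nu=0$ in cases (b) and (c). In every case, we can take $s$ close to $u$ and $\delta$ small so that

$$\beta+a+h(\nu-\delta)>\alpha,\qquad(\tfrac12-\delta)\big((2-\delta)^2-u^2\big)>1.\tag{10}$$

In case (a), also take $\delta\le\nu$. For (a) and (b) we use Algorithm 1.

*Unreliable positions in the basis.* Let $\mathcal P=\{|B\cap\Lambda|\le\delta d\}$. If $\mathcal P$ fails and $n$ is large, then (5) and (A3) show that the support of $\mathcal C_\Lambda$ has more than $6d/\delta^2$ positions. The mean weight of a binary linear code is half the size of its support. So $\Lambda$ contains a codeword of weight greater than $3d/\delta^2$. By (A1),

$$\mathbb P(\mathcal P^c)\le2(Ke^{-\gamma\delta^2})^{3d/\delta^2}\le e^{-2\gamma d}.\tag{11}$$

Let $m_x$ be the Hamming weight of the TEP of $x$, and let $J$ count the entries $z_i\le-1+\delta$. On $\mathcal P$,

$$m_x\le J+\delta d\le S(z)+\delta d.\tag{12}$$

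*Error probability.* We have $\mathbb P(J\ge j)\le(en/j)^je^{-\gamma(2-\delta)^2j}$. Take $j=\lceil(\frac12-\delta)d\rceil$. Then (3) and (10)–(12) give $\mathbb P(m_x>d/2)=o(\epsilon_{\rm ML})$.

Now suppose that $x$ is the ML codeword, $\mathcal P$ holds and $m_x\le d/2$. An error then requires $T<G\le W(m_x)$. So some passing candidate $x+c$, of score $S'$, has waiting time less than $W(m_x)$. Either $\nu d+S'<m_x$, or $\nu=0$ and $S'\le\delta d$. In both cases,

$$J-S'\ge(\nu-\delta)d.$$

A position outside $c$ contributes $\mathbf 1\{z_i\le-1+\delta\}-g(z_i)\le0$ to the left side. A position in $c$ contributes $f(z_i)$. Hence $\sum_{i\in c}f(z_i)\ge(\nu-\delta)d$. By Lemma 3(b) and (10), this has probability $o(\epsilon_{\rm ML}^\alpha)$.

*Complexity.* We always have $T\le W(d/2)\le e^{(u^2/2+o(1))\gamma d}$. Since $u^2<2$, ML errors and the event $\mathcal P^c$ contribute $o(1)$ to $\mathbb E[T]$. Outside these events, $T\le\max\{G,\tau(z)\}$.

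In case (a), (12) bounds this maximum by $W(\nu d+S(z))$. Then (9) and Lemma 3(a) give $\mathbb E[T]\le e^{2d}(n/d)^{\nu d}+o(1)$.

In case (b), the maximum is at most $G+W(S(z))\mathbf 1\{S(z)>\delta d\}$. For fixed $\kappa\in(1,s^2/u^2)$, the second term has mean at most

$$e^d(n/d)^{-(\kappa-1)\delta d}\,\mathbb E\,(n/d)^{\kappa S(z)}\le e^{2d}(n/d)^{-(\kappa-1)\delta d}\to0.$$

*Case (c).* Replace the time limit by $2^k$. Use waiting time $1$ if $S\le\delta d$, and $2^k$ otherwise. An error other than an ML error requires a passing word $x+c\ne x$ of score at most $\delta d$. Then $\sum_{i\in c}f(z_i)\ge-\delta d$, so Lemma 3(b) applies as before.

The event $T<G$ implies an error. The event $T>G$ implies an ML error or $S(z)>\delta d$. The last event has probability at most $e^d(n/d)^{-\delta d}\to0$, by Lemma 3(a). ∎

## VI. Properties of the Complexity Without a Genie

### A. The Threshold for RM and BCH Codes

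**Corollary 1.** *Consider RM or extended primitive narrow-sense BCH codes in the regime (2), without a check.*

*(a) If $u<1$, a symmetric decoder has $\epsilon=(1+o(1))\epsilon_{\rm ML}$ and $\mathbb P(T=G)\to1$.*

*(b) If $1<u<\sqrt2$, then $\mathbb E[G^*]=e^{o(d)}$. However, every symmetric decoder with $\epsilon\le\epsilon_{\rm ML}^{1-o(1)}$ has, with probability tending to one,*

$$T\ge(n/d)^{(\min\{\mu,r\}-o(1))d},\qquad\mu=\frac{(u-1)(3-u)}{u(4-u)}.$$

*(c) For RM codes with $r\ge1/4$, the bound in (b) is tight. A symmetric decoder attains $\mathbb E[T]=(n/d)^{(\mu+o(1))d}$ with $\epsilon=(1+o(1))\epsilon_{\rm ML}$.*

*Proof.* Set $\alpha=1$ and $\beta=0$. Part (a) is Theorem 6(c). Part (b) follows from Lemma 1 and Theorem 4. For (c), note that $\mu<1/4$, and let $\nu$ decrease to $\mu$ sufficiently slowly in Theorem 6(a). ∎

**Remark 1.** For RM codes, $(\ln n)/\gamma\to2u^2$, which is less than $4$ in part (b). By Lemma 1, the first candidate is then correct with probability tending to one. The decoder must nevertheless process $\exp(n^{1/2-o(1)})$ further TEPs. By Theorem 5(b), using the history of the incumbents does not help.

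**Remark 2.** The mean number of hard-decision errors and the quantity $kp_e^{1/4}$ both equal $d\,e^{(u^2-1+o(1))\gamma}$. The threshold $u=1$ is thus where the channel makes about $d$ errors. Beyond this point, minimum-distance certificates such as that of [4] no longer apply. Corollary 1(b) shows that no symmetric statistical test can take their place.

### B. The Exponent at Fixed SNR

Here $\gamma$ is fixed and $n\to\infty$. Part (a) below is the known comparison between guessing codewords and guessing noise [9]. We include it to show that part (b) is tight.

**Theorem 7.** *(a) For every linear code and every $\gamma$, some symmetric decoder is exactly ML and has $\mathbb E[T]\le\exp(ne^{-\gamma})$.*

*(b) Fix $r,\eta\in(0,1)$. For every sufficiently large $\gamma$, there are codes of rate tending to $r$, with $d=\Theta(n)$, such that*

$$\mathbb E[G^*]\le2\exp\big(ne^{-(2-\eta)\gamma}\big).$$

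*On these codes, symmetric decoders with $b=o(n)$ and $\epsilon\le\epsilon_{\rm ML}^{1-o(1)}$ have, for all large $n$,*

$$\mathbb E[T]\ge\exp\big(ne^{-(1+\eta)\gamma}\big).$$

*Proof.* (a) Let $R(v)$ count the subsets of all $n$ positions whose soft weight is at most that of $\{i:z_i^v<0\}$. It depends only on the profile of $v$, and it is smaller for more likely codewords. Under optimal processing, $G(v)\le R(v)$, because $R(v)$ counts every TEP up to that of $v$.

Use no check, and take $\tau=\min\{R,2^k\}$. When the incumbent's waiting time is reached, any better codeword would already have been generated, so the output is ML. At time $\tau(z^x)$, the incumbent is at least as likely as $x$, so $T\le R(x)$. Finally, $\mathbb E\big[2\sqrt{p_i(1-p_i)}\big]$ is the Bhattacharyya parameter $e^{-\gamma}$. Theorem 1 thus gives $\mathbb E[R(x)]\le(1+e^{-\gamma})^n$.

(b) Put $u^2=1+\eta/2$, $k=\lfloor rn\rfloor$ and $d=\lceil ne^{-u^2\gamma}\rceil$. By Lemma 2, the planted ensemble has $\mathbb P(U\subset B)\to1$. Also $\mathbb E|D\cap U|=(r/2+o(1))d$. For each large $n$, we can therefore fix a planted code with $\mathbb E|D\cap B|\ge rd/3$. Its constant $K$ does not depend on $\gamma$, so Lemma 1 with $\delta=\eta/4$ gives the bound on $G^*$.

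Suppose that the bound on $T$ fails for values $\gamma_j\to\infty$. For each $j$, choose a violating length so large that $d\ge j$, $b\le d$ and $\epsilon\le\epsilon_{\rm ML}^{1-1/j}$. The resulting sequence satisfies the hypotheses of Theorem 4 with $\alpha=1$, $\beta=0$ and $\rho=r/3$. Hence, for large $j$,

$$\ln\mathbb E[T]\ge\mu'dL-1\ge d\ge ne^{-(1+\eta)\gamma_j},$$

which is a contradiction. ∎

By (4), the worst-case value of $\frac1n\ln\mathbb E[T]$ is therefore $p_e^{1/4+o(1)}$, where $o(1)$ vanishes as the SNR grows. On the same codes, the genie's exponent is at most $p_e^{1/2-o(1)}$.

## VII. Discussions on the Design of Stopping Rules

*A. CRC length.* For the codes of Corollary 1 and $1<u<\sqrt2$, Theorems 4 and 6(c) place the critical length of an ideal check at

$$b=(u-1)(3-u)\log_2(1/\epsilon_{\rm ML}).$$

A check longer by a constant factor restores $T=G$ with high probability. A check shorter by a constant factor leaves a cost of $(n/d)^{\Omega(d)}$ for symmetric decoders. A CRC of fixed length does not change the exponent.

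*B. Accepting a higher error rate.* For the same codes and range, without a check, every target $\epsilon_{\rm ML}^\alpha$ with $\alpha<(2-u)^2$ permits stopping with the genie. For RM codes of rate at least $1/4$, the required order $\mu d$ grows linearly in $\alpha$ beyond that point, as given by (1).

*C. Scope.* The results are asymptotic and make no prediction for the length-128 simulations of [1]. The lower bounds do not cover decoders that skip TEPs, use several bases, or learn about the code from rejected candidates. Dependence on the pivot pattern is treated only for planted codes. We have not proved (A3) for BCH codes, so for them the threshold is sharp but $\min\{\mu,r\}$ is only a lower bound on the exponent.

## VIII. Conclusion

Finding the transmitted codeword and being able to accept it have different costs in OSD. For symmetric near-ML decoding of long constant-rate RM and extended BCH codes, the two agree when $u<1$ and differ by a factor $(n/d)^{\Omega(d)}$ when $1<u<\sqrt2$. For RM codes of rate at least $1/4$, we determined the exponent of the cost in that range and gave a rule that attains it. At large fixed SNR, removing the genie from a symmetric decoder changes the exponent from $p_e^{1/2+o(1)}$ to $p_e^{1/4+o(1)}$ on the worst codes.
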